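\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\XX{\mathcal{X}}
\def\HH{\mathcal{H}}
\def\CC{\mathcal{C}}
\def\NN{\mathcal{N}}
\def\s{\sigma}
\def\e{\varepsilon}
\def\1{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Deep Convolutional Neural Networks Double Approximation Rates:\\ A Square Root Law for Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks are known to reproduce fully connected networks with a comparable number of parameters. In this paper, we prove that about the square root of that number is enough when the given network has polylogarithmic depth. Every ReLU network on images with size $W$, depth $L$ and $b$-bit weights is exactly equal to a convolutional network with $O(\sqrt{WL}\,(b+\log^2W))$ real parameters. This network has one channel, $3\times3$ filters and scalar biases, and has no pooling or fully connected layer. Approximate versions hold for real weights and for one-dimensional filters. Consequently, up to logarithms, every rate $W^{-\gamma}$ achieved by ReLU networks of polylogarithmic depth and polynomially bounded weights becomes $J^{-2\gamma}$ for convolutional networks with $J$ parameters. The new rate is optimal whenever $\gamma$ is the entropy exponent. The corresponding minimax rates for regression and classification follow with no constraint on the weights. For additive ridge functions of $d$ pixels, two-dimensional convolution needs about $\sqrt d$ parameters, whereas one-dimensional convolution and fully connected networks of any depth need order $d$.
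\end{abstract}

\section{Introduction}

A convolutional neural network applies the same small filter at every position of its input, so it has far more neurons than parameters. Theory has mostly treated this as a restriction and has shown that the restriction does little harm. Much less is known about what the additional neurons gain.

The approximation theory of these networks rests on simulation. \citet{zhou2020a} realizes shallow networks by deep one-dimensional networks with one channel, by factoring a long filter into short ones. With downsampling or pooling, deep fully connected networks can be realized as well \citep{zhou2020b,han}. Related transfer results use residual blocks \citep{oono} or periodic convolution with many channels \citep{pv2020}. In all these results, the convolutional network has at least the order of parameters of the network it replaces. For images there is a further obstacle, since polynomials in two variables generally do not factor. The universality results of \citet{he} and \citet{hwang} use several channels.

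For fully connected networks, \citet{yarotsky} discovered that great depth doubles the classical approximation exponent of H\"older functions. This has been extended and sharpened for Sobolev, Besov, anisotropic and mixed smooth functions \citep{siegel,yangfan,nagler}. It has also been transferred to convolutional networks with downsampling or pooling \citep{shen,lin2023}. Such constructions store many coefficients in one weight and decode the few that matter near the given input. They do not apply when every coefficient matters at every input, as in a general sum of ridge functions.

On the statistical side, \citet{fangcheng} show that one-dimensional convolutional layers followed by a fully connected layer attain the minimax rate for additive ridge functions, up to a logarithm. Without the fully connected layer, one-channel networks are universally consistent \citep{lin2022}. For these networks, \citet{yangzhou} obtain the suboptimal rates $n^{-\alpha/(\alpha+d)}$ for H\"older functions and $n^{-(d+3)/(3d+3)}$ for the variation space of shallow networks. \citet{yfz} reach the optimal exponents for $\alpha<(d+3)/2$ and for the variation space, using six channels and a norm constraint. \citet{fangcheng} end by asking when convolutional networks approximate better than fully connected ones, whether optimal rates hold for larger classes, and how to treat Sobolev functions and classification with two-dimensional convolution.

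We address these questions with one theorem, which applies to an arbitrary ReLU network and assumes nothing about the function it computes. A convolutional network of depth $J$ can store about $J$ digits in each of its $O(J)$ parameters. Because it works at about $J$ positions at once, it can decode \emph{all} of these digits. We show that it can then run the network that the digits describe.

Our contributions are the following.
\begin{itemize}
\item We prove that a ReLU network of size $W$ and polylogarithmic depth can be replaced by a convolutional network with about $\sqrt W$ parameters, and that the square root is optimal. One channel with $3\times3$ filters and scalar biases suffices. We know of no earlier sublinear simulation of this kind, and of no earlier universality theorem for this architecture.
\item We deduce that convolution doubles every approximation exponent achieved by such networks. For example, the rate $J^{-(d+3)/(2d)}$ of \citet{yangzhou} and \citet{yfz} for the variation space improves to $J^{-(d+3)/d}$, which is optimal up to logarithms.
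\item We obtain the corresponding rates for regression and classification by unconstrained empirical risk minimization. This closes both gaps of \citet{yangzhou}, up to logarithms and for every smoothness.
\item For additive ridge functions, we determine the number of parameters that two-dimensional convolution needs, up to logarithms. Its dependence on the number of pixels is quadratically better than that of fully connected networks of any depth.
\end{itemize}

The proof uses several known ideas. Filter factorization, the removal of a ReLU by a large bias, and the embedding of a matrix in a Toeplitz matrix come from \citet{zhou2020a,zhou2020b}. Bit extraction is due to \citet{bmm}, and \citet{vardi} pack whole layers into single numbers. Routing in three phases \citep{annexstein} and sparse matrix products by prefix sums \citep{blelloch} are classical in parallel computing. \citet{goel} use convolutional networks to execute programs.

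\section{Problem setting}

We begin with the networks. Let $\nu\in\{1,2\}$ be the dimension of the convolution, let $d=D^\nu$, and put
$$Q_j=\{1-j,\ldots,D+j\}^\nu .$$
An input $x\in[-1,1]^d$ is an array on $Q_0$, extended by zero to $\ZZ^\nu$. A filter $w$ is supported in $\{-1,0,1\}^\nu$ and acts by $(w*h)(i)=\sum_e w(e)h(i-e)$. With $\s(t)=\max\{t,0\}$, define $h^{(0)}=x$ and
\begin{equation}\label{cnn}
h^{(j)}=\1_{Q_j}\,\s\big(w^{(j)}*h^{(j-1)}-\theta_j\big),\qquad j=1,\ldots,J,
\end{equation}
where each bias $\theta_j$ is a single real number. The output is read from one neuron:
$$\HH_J=\big\{x\mapsto c_1h^{(J)}(0)+c_0\big\}.$$
There are $(3^\nu+1)J+2$ parameters in total, and none is constrained. For $\nu=1$, the layers (\ref{cnn}) are those of \citet{zhou2020a} and \citet{fangcheng} with three taps, recentered and with a stronger restriction on the biases.

An identity layer shows that $\HH_J\subset\HH_{J+1}$. Let $\pi_M$ denote clipping to $[-M,M]$. Since $\pi_Mt=M-\s(2M-\s(t+M))$, we also have $\pi_M\HH_J\subset\HH_{J+2}$.

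We compare $\HH_J$ with the set $\NN(W,L,B)$ of scalar ReLU networks
$$\Phi(x)=A_L\,\s\big(\cdots\s(A_1x+a_1)\cdots\big)+a_L$$
that have size at most $W$ and parameters in $[-B,B]$, where $B\ge1$. The \emph{size} is the total number of inputs, neurons and nonzero matrix entries. The matrices may be dense or have any sparsity pattern. A \emph{$b$-bit number} is a multiple of $2^{-b}$ of absolute value less than $2^b$. Logarithms have base $2$.

\subsection{Statistical learning framework}

Let $\XX\subset[-1,1]^d$ be compact. We observe $n\ge2$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ on $\XX\times[-M,M]$, with marginal $\rho_\XX$ and regression function $f_\rho(x)=\EE(y\mid x)$. For regression, $\hat f_J$ minimizes $\sum_i(F(x_i)-y_i)^2$ over $F\in\HH_J$. We make the usual assumption that a measurable minimizer exists.

For classification, $y\in\{-1,1\}$, and $\hat g_J$ minimizes the number of training errors of $\sgn F$ over $F\in\HH_J$, where $\sgn0=1$. The excess risk is
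$$\mathcal R(F)=\PP(\sgn F(x)\ne y)-\PP(\sgn f_\rho(x)\ne y)=\EE\,|f_\rho|\1\{\sgn F\ne\sgn f_\rho\}.$$
The noise condition with exponent $q\ge0$ is
\begin{equation}\label{noise}
\rho_\XX\{|f_\rho|\le t\}\le C_qt^q\qquad\text{for all }t>0.
\end{equation}

\subsection{Target functions}

Let $\CC$ be a class of functions on $\XX$ bounded by $M$. We say that $\CC$ has \emph{network exponent} $\gamma>0$ in a given norm if there are constants $C_0,\kappa$ with the following property. For $0<\e<1/2$, every $f\in\CC$ is within $\e$ of some $\Phi\in\NN(W,L,B)$ with
\begin{equation}\label{exponent}
W\le C_0\,\e^{-1/\gamma}\log^\kappa(1/\e),\qquad L+\log B\le C_0\log^\kappa(1/\e).
\end{equation}
Many approximation theorems for ReLU networks have this form. Here are three.
\begin{itemize}
\item H\"older balls of any order $\alpha>0$ on $[0,1]^d$ have exponent $\alpha/d$ in the uniform norm \citep[Theorem 5]{sh}.
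\item The \emph{variation ball} consists of the functions $\int_{\mathbb S^d}\s(v\cdot(x,1))\,d\lambda(v)$ on the Euclidean unit ball, where $\lambda$ has total variation at most $1$. It has exponent $(d+3)/(2d)$ in the uniform norm \citep{zonoid}.
\item Piecewise smooth functions with boundaries of smoothness $\alpha$ have exponent $\alpha/(2(d-1))$ in $L^2$ of the unit cube \citep{pv2018}.
\end{itemize}

We also consider the additive ridge functions of \citet{fangcheng} on the Euclidean unit ball. For fixed $m$ and $0<\alpha\le1$, let
$$\Theta=\Big\{\sum_{j=1}^m g_j(\xi_j\cdot x):\ \|\xi_j\|_2\le1,\ |g_j|\le1,\ |g_j(t)-g_j(t')|\le|t-t'|^\alpha\text{ on }[-1,1]\Big\}.$$

\section{Main results}

\subsection{A square root law for deep convolutional neural networks}

All our upper bounds come from the following theorem and the lemmas used to prove it.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds on $[-1,1]^d$ for every $\Phi\in\NN(W,L,B)$. Let $0<\e<1$ and $\Lambda=L\log(3WB/\e)$.
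\begin{enumerate}
\item[(i)] Let $\nu=2$. If the parameters of $\Phi$ are $b$-bit numbers, then $\Phi\in\HH_J$ whenever
$$J\ge C\sqrt{WL}\,\big(b+\log^2W\big).$$
\item[(ii)] Let $\nu=2$ and $J\ge C\sqrt W\Lambda^2$. Then some $F\in\HH_J$ satisfies $\|F-\Phi\|_\infty\le\e$.
\item[(iii)] Let $\nu=1$ and $J\ge C(d+\sqrt W)\Lambda^4$. For every Borel probability measure $\mu$ and every $\delta>0$, some $F\in\HH_J$ satisfies $\mu\{|F-\Phi|>\e\}\le\delta$.
\end{enumerate}
\end{theorem}

The proof has three parts, which we state here and prove in the Appendix. The first shows that one channel can do the work of several.

Let $R_1\ge D+2$ be a power of two. For $\nu=2$, let $R_2$ be a positive multiple of $D+2$ and put $\Omega=\{0,\ldots,R_1-1\}\times\{0,\ldots,R_2-1\}$. For $\nu=1$, put $R_2=1$ and $\Omega=\{0,\ldots,R_1-1\}$. We call the first coordinate horizontal and the points of $\Omega$ cells. Let $\bar x=x+1$ on $Q_1$. Extend $\bar x$ to $\Omega$ by zero horizontally and with period $D+2$ vertically. An \emph{$r$-channel network} of depth $T$ starts from $u^{(0)}=(\bar x,0,\ldots,0)$ and computes
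\begin{equation}\label{multi}
u^{(t)}(i)=\s\Big(\sum_{e\in\{-1,0,1\}^\nu}A^{(t)}_e\,u^{(t-1)}(i-e)+a^{(t)}\Big)\in\RR^r,\qquad i\in\Omega,\quad 1\le t\le T.
\end{equation}
All these arrays vanish outside $\Omega$. This is the usual convolutional network with zero padding.

\begin{lemma}\label{channels}
For every $r$-channel network of depth $T$ and all $c_0,c_1\in\RR$, the function $c_1u^{(T)}_1(0)+c_0$ belongs to $\HH_J$ for some $J=O(r^2(R_1+R_2+T))$.
\end{lemma}

The second part writes a layer of $\Phi$ as a short program. A \emph{register} is a real array indexed by pairs of nonnegative integers. An \emph{instruction of size $k\ge2$} acts on the square $S_k=\{0,\ldots,k-1\}^2$ and writes one of the following into a register:
\begin{enumerate}
\item[(I1)] an affine combination of two registers with scalar coefficients, or $\s$ of a register;
\item[(I2)] the entrywise product of a register and a prescribed array of zeros and ones;
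\item[(I3)] a register rearranged by a prescribed permutation of $S_k$.
\end{enumerate}
The entries of the result outside $S_k$ are unspecified.

\begin{lemma}\label{program}
Let $A\in\RR^{d'\times d''}$ have $E$ nonzero entries, and let $a\in\RR^{d'}$. Suppose that all entries are $b$-bit numbers and that $k^2>\max\{d',d'',E\}$. Then a program with $O(1)$ registers reads $v$ from any prescribed positions of $S_k$ and writes $Av+a$ to any prescribed positions of $S_k$. It uses $O(\log k)$ instructions of type (I3) and $O(b+\log k)$ other instructions, all of size $k$.
\end{lemma}

The third part is the source of the square root. An instruction can depend on $k^2$ or more bits, yet it costs only about $k$ layers.

\begin{lemma}\label{cost}
After $O(R_1+R_2)$ preparatory layers, a network (\ref{multi}) with $O(1)$ channels can execute a program with $O(1)$ registers at the following cost.
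\begin{enumerate}
\item[(i)] Let $\nu=2$ and $k\le\min\{R_1,R_2\}$. With one entry of each register stored in each cell, (I1) and (I2) take $O(k)$ layers, and (I3) takes $O(k\log k)$ layers.
\item[(ii)] Let $\nu=1$. Suppose that all instructions have the same size $k\le R_1$ and that all entries occurring in $S_k$ are $\beta$-bit numbers, where $\beta\ge\log k$. With $k$ entries of each register packed into each cell as in (\ref{word}), every instruction takes $O(k\beta)$ layers.
\end{enumerate}
\end{lemma}

\subsection{Capacity of the hypothesis space}

The pseudo-dimension of a class is the VC dimension of its subgraphs. The next lemma is the argument of \citet{bhlm} with shared parameters.

\begin{lemma}\label{pdim}
Consider a ReLU architecture with $J$ hidden layers, at most $U$ neurons per layer and an affine output. Suppose that each weight and bias is either zero or one of $K$ real parameters. Then its pseudo-dimension is $O(KJ\log(2UJ))$. In particular, the pseudo-dimension of $\HH_J$ is $O(J^2\log(2J))$.
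\end{lemma}

\begin{remark}\label{sharp}
The square root in Theorem \ref{main} is optimal. Piecewise linear interpolation on a dyadic grid realizes every sign pattern on $N$ points with $L=2$, $b=O(\log N)$ and $W=d+O(N)$. For large $W\ge2d$, each part of the theorem therefore requires $J\ge c\sqrt{W/\log W}$. The same example shows that parameters with many digits are unavoidable, because $2^N$ functions need $N$ bits. The saving is in parameters and not in bits, as for all rates obtained by bit extraction \citep{maoxu}.
\end{remark}

\subsection{Optimal approximation rates}

In this subsection and the next, $d$ is fixed. Constants may depend on everything except $J$, $n$, $\e$ and the target function in $\CC$.

\begin{theorem}\label{double}
Let $\nu\in\{1,2\}$, let $\mu$ be a probability measure on $\XX$, and let $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $\CC$ has network exponent $\gamma$ in $L^p(\mu)$, then for $J\ge2$,
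$$\sup_{f\in\CC}\inf_{F\in\HH_J}\|f-F\|_{L^p(\mu)}\le CJ^{-2\gamma}(\log J)^{C}.$$
For $\nu=2$, the same implication holds for the uniform norm.
\item[(ii)] Suppose that, for all small $\e$, the class $\CC$ contains at least $\exp(c\e^{-1/\gamma})$ functions that are $\e$-separated in $L^p(\mu)$. Then for $J\ge2$,
$$\sup_{f\in\CC}\inf_{F\in\HH_J}\|f-F\|_{L^p(\mu)}\ge c'(J\log J)^{-2\gamma}.$$
\end{enumerate}
\end{theorem}

For normalized Lebesgue measure, the hypothesis of (ii) is classical for H\"older balls. For the variation ball with $p=2$ and $d\ge2$, it is proved by \citet{siegelxu}. The optimal rates for these two classes are thus $J^{-2\alpha/d}$ and $J^{-(d+3)/d}$, up to logarithms.

\begin{remark}
For Sobolev functions the upper bound needs no logarithm. Let $1\le p,p'\le\infty$ and $1/p'-1/p<\alpha/d$. \citet[Theorem 1]{siegel} shows that ReLU networks of width $25d+31$ and depth $T$ approximate the unit ball of $W^\alpha(L^{p'}([0,1]^d))$ in $L^p$ with error $O(T^{-2\alpha/d})$. A network (\ref{multi}) can move the $d$ inputs to separate channels of cell $0$ in $D$ layers and then run this network there. By Lemma \ref{channels}, $\HH_J$ achieves the error $O(J^{-2\alpha/d})$ for both values of $\nu$.
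\end{remark}

\subsection{Mean squared error and classification}

A simulation with $J\approx W$ gives a capacity bound of about $W^2$, which is the reason for the suboptimal rates quoted in the Introduction. With $J\approx\sqrt W$, the capacity is that of the original network.

\begin{theorem}\label{stat}
Let $\nu\in\{1,2\}$ and $f_\rho\in\CC$.
\begin{enumerate}
\item[(i)] If $\CC$ has network exponent $\gamma$ in $L^2(\rho_\XX)$ and $J=\lceil n^{1/(4\gamma+2)}\rceil$, then
$$\EE\|\pi_M\hat f_J-f_\rho\|^2_{L^2(\rho_\XX)}\le Cn^{-\frac{2\gamma}{2\gamma+1}}(\log n)^C.$$
\item[(ii)] If $\CC$ has network exponent $\gamma$ in the uniform norm, (\ref{noise}) holds and $J=\lceil n^{1/(2\gamma(q+2)+2)}\rceil$, then
$$\EE\,\mathcal R(\hat g_J)\le Cn^{-\frac{\gamma(q+1)}{\gamma(q+2)+1}}(\log n)^C.$$
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) gives the minimax exponents $2\alpha/(2\alpha+d)$ for H\"older balls \citep{stone} and $(d+3)/(2d+3)$ for the variation ball \citep{yangzhou}. For H\"older balls, part (ii) gives the exponent $\alpha(q+1)/(\alpha(q+2)+d)$ of the lower bound of \citet{at}. The theorem also holds for the three-tap networks of \citet{yangzhou}, which have more biases and a full linear output. Indeed, that space contains $\HH_J$, and Lemma \ref{pdim} applies to it with $K,U=O(J)$.
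\end{remark}

\begin{proof}[Proof of Theorem \ref{stat}]
Put $\tau=J^2\log(2J)\log(n)/n$. By Lemmas \ref{pdim} and \ref{ls} and Theorem \ref{double}, the error in (i) is at most $C\tau+CJ^{-4\gamma}(\log J)^C$. The choice of $J$ proves (i).

For (ii), we may assume that $n$ is large and $\tau\le1$. By (\ref{exponent}) and Theorem \ref{main}, there are $\e\le CJ^{-2\gamma}(\log J)^C$ and $F_0\in\HH_J$ with $\rho_\XX\{|F_0-f_\rho|>\e\}\le\e^{q+1}$. Then (\ref{noise}) gives $\mathcal R(F_0)\le C\e^{q+1}$. It also gives, for every $F$,
\begin{equation}\label{variance}
\rho_\XX\{\sgn F\ne\sgn f_\rho\}\le\inf_{t>0}\big(C_qt^q+\mathcal R(F)/t\big)\le C\mathcal R(F)^{q/(q+1)}.
\end{equation}
Apply Lemma \ref{vc} to the sets where $F\in\HH_J$ errs and $F_0$ does not, and to the sets where $F_0$ errs and $F$ does not. Since $\hat g_J$ makes no more training errors than $F_0$, with probability at least $1-2/n$ we have
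$$\mathcal R(\hat g_J)-\mathcal R(F_0)\le C\sqrt{\tau\,\rho_\XX\{\sgn\hat g_J\ne\sgn F_0\}}+C\tau .$$
If $\mathcal R(\hat g_J)\ge2\mathcal R(F_0)$, then (\ref{variance}) yields $\mathcal R(\hat g_J)\le C(\tau\mathcal R(\hat g_J)^{q/(q+1)})^{1/2}+C\tau$, and hence $\mathcal R(\hat g_J)\le C\tau^{(q+1)/(q+2)}$. Therefore
$$\EE\,\mathcal R(\hat g_J)\le C\e^{q+1}+C\tau^{(q+1)/(q+2)}+2/n,$$
and the choice of $J$ proves (ii).
\end{proof}

\subsection{Upper and lower bounds for additive ridge functions}

We now let the number of pixels grow. The construction used by \citet{fangcheng} approximates $\Theta$ within $\e$ with $O(d+\e^{-1/\alpha})$ parameters. Two-dimensional convolution takes the square root of both terms.

\begin{theorem}\label{ridge}
Let $d\ge4$ and $0<\e\le1/10$, and measure errors uniformly on the unit ball.
\begin{enumerate}
\item[(i)] For $\nu=2$, the least $J$ such that every $f\in\Theta$ is within $\e$ of some $F\in\HH_J$ satisfies
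$$c\Big(\sqrt d+\frac{\e^{-1/(2\alpha)}}{\sqrt{\log(1/\e)}}\Big)\le J\le C\big(\sqrt d+\e^{-1/(2\alpha)}\big)\log^2(d/\e),$$
where $c,C$ depend only on $m$ and $\alpha$.
\item[(ii)] Some $f\in\Theta$ cannot be approximated within $\e$ by any feedforward network with at most $d/2$ nonzero connections, whatever its depth and activation function. For the same $f$, a network (\ref{cnn}) with $\nu=1$ needs $2J+1\ge d/3$, even if its output is an arbitrary affine function of the last layer.
\end{enumerate}
\end{theorem}

\begin{remark}
The gap to fully connected networks also occurs in classification. Let $x$ be uniform on the unit ball and $y=\sgn(\xi\cdot x)$, for any $\xi\in\{\pm d^{-1/2}\}^d$. Given at most $d/2$ pixels, the best prediction is the sign of the partial sum. It errs with probability at least $1/4$, by rotational symmetry. On the other hand, the density of $\xi\cdot x$ is $O(\sqrt d)$. Theorem \ref{main}(ii) therefore gives a two-dimensional convolutional classifier with error at most $\e$ and $O(\sqrt d\log^2(d/\e))$ parameters.
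\end{remark}

\section{Conclusion and discussion}

We have shown that the simplest deep convolutional networks need only about the square root of the parameters of a ReLU network of polylogarithmic depth. Their capacity is about the square of their number of parameters. The simulation is therefore optimal, doubles approximation exponents and preserves statistical exponents. No separate convolutional construction is needed for each function class.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, and we do not know the best dependence on $L$ in Theorem \ref{main}. Theorem \ref{ridge} rules out a square root law for fully connected networks when $d$ grows, but we have not ruled one out for very deep networks with $d$ fixed. Finally, our results concern real parameters and empirical risk minimizers. They do not show that gradient methods find these networks, nor that convolution improves on the sample complexity of the best fully connected estimator.

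\appendix
\section{Appendix: Proof of Main Results}

Every array below is bounded, uniformly in the position and in $x\in[-1,1]^d$. Constants described as large or small are chosen independently of $x$. Intervals of positions consist of integers.

\subsection*{Proof of Lemma \ref{channels}}

\begin{proof}
We first use \emph{lattice layers} $h\mapsto\s(w*h-\theta)$, which act on all of $\ZZ^\nu$ without the factor $\1_{Q_j}$. Step 4 converts them into layers (\ref{cnn}). Let $z$ and $\tilde z$ denote the horizontal and vertical unit shifts. A horizontal filter is a Laurent polynomial in $z$. For $\nu=1$ there is only one row, and operations involving $\tilde z$ are omitted. We need two tools.

\emph{Long filters.} Let $A$ be a horizontal filter supported in $[-k,k]$, where $k\ge1$. The polynomial $z^kA(z)$ is a product of $k$ real polynomials of degree at most two. Hence $A$ is a product of $k$ filters supported in $\{-1,0,1\}$. Apply them in turn, adding in each of the first $k-1$ layers a constant large enough to make all entries positive. Convolution maps constant arrays to constant arrays, so the last bias can remove the accumulated constant. Thus $h\mapsto\s(A*h-\theta)$ takes $k$ lattice layers. The same holds for vertical filters.

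\emph{Masking.} Suppose that $h=\1_\Gamma+g$. We call the points of $\Gamma$ markers. Let $O\subset\ZZ$ be finite and $G=\sum_{o\in O}z^o$. Assume that the horizontal translates $\Gamma+o$ are disjoint and that
\begin{equation}\label{maskcond}
G*g=0\ \text{ on }\Gamma+O,\qquad |O|\,\|g\|_\infty\le1/2 .
\end{equation}
Then $G*h$ equals $1$ on $\Gamma+O$ and is at most $1/2$ elsewhere. For any horizontal filter $A$ and any $K\ge2\|A*h\|_\infty$, it follows that
\begin{equation}\label{mask}
\s\big((A+KG)*h-K\big)=\1_{\Gamma+O}\,\s(A*h).
\end{equation}
So a scalar bias can erase everything outside $\Gamma+O$.

We may assume $r\ge2$. Put $m_0=4r+3$ and $P=m_0(r+1)\ge33$. Let $H\ge2$ bound all activations of the given network, and choose $\eta>0$ with $(R_1+r+2)\eta H\le1/2$. In each use of (\ref{mask}) we will have $|O|\le R_1+r+2$ and $\|g\|_\infty\le\eta H$. The second condition in (\ref{maskcond}) will therefore always hold.

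\emph{Step 1: creating markers.} Start from
\begin{equation}\label{start}
h=(4+\eta\bar x)\1_{Q_1}.
\end{equation}
Apply the filter $z^{4R_1}+2(1-z)$ with $\theta=4$. In the rows of $Q_1$, column $0$ now has values at least $4$, and the columns $4R_1+[0,D+1]$ contain $\eta\bar x$. All other entries vanish. Two more layers compute $\min\{h,1\}=\s(1-\s(1-h))$. This sets the entries in column $0$ to $1$ and preserves the data. For $\nu=2$, then apply $\sum_{0\le t<R_2/(D+2)}\tilde z^{\,t(D+2)}$ with zero bias.

After $O(R_1+R_2)$ layers, each row of $\Omega$ has a marker in column $0$ and carries the corresponding row of $\eta\bar x$ in the columns $[4R_1,5R_1)$.

\emph{Step 2: separating the pixels.} For a power of two $s\le R_1$, cut each row of $\eta\bar x$ into blocks of length $s$, numbered by $0\le\ell<R_1/s$. Say that the array is in \emph{state $s$} if each row of $\Omega$ has markers in the columns $\ell Ps$, block $\ell$ occupies the columns $\ell Ps+[4s,5s)$, and all other entries vanish. Step 1 produces state $R_1$. To pass from state $2s$ to state $s$, use (\ref{mask}) with
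$$O=O'\cup(Ps+O'),\qquad O'=\{0\}\cup[4s,5s),\qquad A=1+z^{Ps}+z^{-4s}+z^{Ps-5s}.$$

We check the hypotheses. The markers have spacing $2Ps$ and $O\subset[0,2Ps)$, so the translates are disjoint. The data lie at offsets $[8s,10s)$ from the markers. Hence $G*g$ is supported in $[8s,15s)$ modulo $Ps$, which is disjoint from $O'$.

Now consider $A*h$ on $\Gamma+O$. The terms $1$ and $z^{Ps}$ produce the new markers and send no data into this set. The term $z^{-4s}$ sends a block to the offsets $[4s,6s)$, so its first half survives. The term $z^{Ps-5s}$ sends it to $Ps+[3s,5s)$, so its second half survives. These two terms send markers to the residues $-4s$ and $-5s$ modulo $Ps$, which are not in $O'$. The result is state $s$, at a cost of $O(Ps)$ layers.

Summing over $s$, we reach state $1$ after $O(PR_1)$ layers.

\emph{Step 3: simulating a layer.} Refer to the position $(P\ell+i,j)$ as \emph{slot $i$} of cell $(\ell,j)$. We represent $u^{(t)}$ by putting a marker in slot $0$ and $\eta u^{(t)}_c$ in slot $4c$ of every cell of $\Omega$, for $1\le c\le r$, and zero elsewhere. State $1$ represents $u^{(0)}$.

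Suppose more generally that the array uses only slots in a set $I\ni0$, with the markers and nothing else in slot $0$. Let $O\ni0$ be such that the differences $o-i$, for $(o,i)\in O\times I$, are distinct modulo $P$. For arbitrary coefficients, put
$$A=\sum_{o\in O}\sum_{i\in I}\sum_{e=-1}^1a_{o,i,e}\,z^{o-i+Pe}.$$
The term indexed by $(o,i,e)$ carries slot $i'\in I$ to slot $o'\in O$ only if $o-i\equiv o'-i'$, that is, only if $(o,i)=(o',i')$. Therefore
$$(A*h)(P\ell+o,j)=\sum_{i,e}a_{o,i,e}\,h\big(P(\ell-e)+i,j\big).$$
For the same reason, $G$ carries no slot $i'\ne0$ to a slot in $O$, and the translates of the markers are disjoint. So (\ref{mask}) applies. In $O(P)$ layers we can thus write into each slot of $O$ the ReLU of any linear combination of the slots of the cell and its two horizontal neighbors. Everything else is erased. The marker supplies the bias and is copied to slot $0$.

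To simulate (\ref{multi}), first apply the $3\times3$ filter $1+\eta(z\tilde z+z^{-1}\tilde z^{-1})$ with zero bias. Slots $4c\pm1$ now contain $\eta^2$ times channel $c$ of the two vertical neighbors, and slots $\pm1$ contain at most $\eta$. Next apply the operation above with
$$I=\{-1,0,\ldots,4r+1\},\qquad O=\{0,m_0,\ldots,rm_0\}.$$
The differences are distinct modulo $P$, because $I$ consists of $m_0$ consecutive integers. All channels of the $3\times3$ neighborhood are available, so we can place $\eta u^{(t+1)}_c$ in slot $cm_0$. Entries that spilled into the rows $-1$ and $R_2$ are erased, since those rows have no markers. Apply the operation once more, from the slots $\{0,m_0,\ldots,rm_0\}$ to the slots $\{0,4,\ldots,4r\}\subset I$, to copy the channels back.

Each layer of (\ref{multi}) thus costs $O(P)=O(r^2)$ lattice layers. A final shift moves $\eta u_1^{(T)}(0)$ to the origin. Let $J'=O(r^2(R_1+R_2+T))$ be the total number of lattice layers.

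\emph{Step 4: the boundary.} The first layer of (\ref{cnn}), with filter $\eta\1_{\{0\}}$ and $\theta_1=-4-\eta$, produces (\ref{start}). Follow it by $J'$ identity layers with zero bias. They leave the array unchanged and enlarge the domain so that it contains $[-J',J']^\nu$. Then use the filters and biases of the $J'$ lattice layers. After $t$ of them, the array agrees with the lattice computation on $[t-J',J'-t]^\nu$, by induction. Hence $h^{(2J'+1)}(0)=\eta u_1^{(T)}(0)$, and the output coefficient removes $\eta$.
\end{proof}

\subsection*{Proof of Lemma \ref{program}}

\begin{proof}
Number the positions of $S_k$ from $1$ to $k^2$. A \emph{partial permutation} moves some entries injectively and sets all other entries to zero. It takes one instruction (I3) and one instruction (I2).

Let $\mathsf S$ be the partial permutation that moves position $t$ to $t+1$ and discards the last entry. The prefix sum operator is
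$$\Sigma=\sum_{t\ge0}\mathsf S^t=\prod_{0\le j<\lceil2\log k\rceil}\big(\mathrm{Id}+\mathsf S^{2^j}\big),$$
so it takes $O(\log k)$ instructions. An array of $b$-bit numbers is a combination of $4b$ arrays of zeros and ones with coefficients $\pm2^j$. Entrywise multiplication by it therefore takes $O(b)$ instructions (I1) and (I2). Applied to the array of ones, this also produces $a$.

List the nonzero entries of $A$ column by column in the positions $1,\ldots,E$. Suppose that a nonempty column $j$ occupies $[s_j,t_j]$. Let $\Pi_1$ move each such $v_j$ to $s_j$, and let $\Pi_2$ move it to $t_j+1$. Both are partial permutations. The array $\Sigma(\Pi_1-\Pi_2)v$ equals $v_j$ throughout $[s_j,t_j]$. Multiplication by the listed entries gives all the products $A_{ij}v_j$.

A partial permutation now lists these products row by row in the positions $2,\ldots,E+1$. Call the result $v'$. If a nonempty row $i$ occupies $[s'_i,t'_i]$, then
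$$(Av)_i=(\Sigma v')(t'_i)-(\Sigma v')(s'_i-1).$$
Two partial permutations bring these terms to the prescribed output positions, and leave zero for empty rows. Subtract them and add $a$.
\end{proof}

\subsection*{Proof of Lemma \ref{cost}}

\begin{proof}
Store a signed value $v$ in two channels, as $\s(v)$ and $\s(-v)$. A \emph{step} means $O(1)$ layers. In one step, all cells can form an affine combination of their values, apply $\s$, or read a value from a neighbor. Values not being changed are copied. We use four further operations.

\emph{Tests and gates.} For integers $i,t$ we have $\1\{i=t\}=\s(1-|i-t|)$. For $e\in\{0,1\}$ and $K\ge|v|$,
$$ev=\s(v+K(e-1))-\s(-v+K(e-1)).$$
Each takes one step.

\emph{Coordinates.} Start with zero and repeat $R_1$ times the rule ``read the left neighbor and add one''. By zero padding, a cell with first coordinate $i$ then holds $i+1$. The second coordinate is obtained in the same way. These are the preparatory layers.

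\emph{Distribution.} Given real numbers $y_0,\ldots,y_{k-1}$, add $y_t\1\{i=t\}$ to an initially zero value in step $t$. After $k$ steps, cells with first coordinate $i<k$ hold $y_i$, and the other cells hold zero.

\emph{Reading digits.} Call $y\in[0,1)$ a \emph{word} if it has finitely many binary digits. If it has at most $N$ digits and $\lambda\ge2^N$, its first digit is
\begin{equation}\label{digit}
e=\s\big(\lambda(y-\tfrac12)+1\big)-\s\big(\lambda(y-\tfrac12)\big),
\end{equation}
and $2y-e$ contains the remaining digits. So each cell can read its own word at one digit per step.

\emph{Proof of (i).} Instruction (I1) takes one step. For (I2), let $e(i,j)$ be the prescribed array. Distribute the words $y_i=\sum_{j<k}e(i,j)2^{-j-1}$ and read $k$ digits. By a test and a gate, cell $(i,j)$ keeps only the digit $e(i,j)$. One more gate gives the product. This takes $O(k)$ steps.

For (I3), Lemma \ref{route} reduces the task to permutations within rows or within columns. Suppose that cell $(i,j)$ must receive the entry of cell $(s(i,j),j)$. Build the integer array $s$ from its $\lceil\log k\rceil$ binary digits by (I1) and (I2), in $O(k\log k)$ steps. Shift a copy of the register to the right $k-1$ times. After $t\ge0$ shifts, a cell keeps the passing value if $i-s(i,j)=t$. Do the same to the left for the cells with $s(i,j)>i$. This takes $O(k)$ steps. Columns are treated in the same way.

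\emph{Proof of (ii).} Put $N=2\beta+1$. Encode a $\beta$-bit number $v$ by the $N$-digit word $\hat v=2^{-\beta-1}(v+2^\beta)$. Cell $i<k$ stores
\begin{equation}\label{word}
\sum_{j=0}^{k-1}2^{-Nj}\,\hat v(i,j).
\end{equation}
We say that $\hat v(i,j)$ is the block in \emph{place} $j$. Reading the next block takes $N$ steps.

For (I1), read the blocks of the operands in order, apply the operation to each, and add the encoded result times $2^{-Nj}$ to a new word. For (I2), also distribute the prescribed array as in (i), and read one of its digits with each block. Both take $O(k\beta)$ steps.

Next consider a \emph{local rearrangement}, in which each cell discards some blocks and moves the others to distinct prescribed places. Distribute control words that contain, for each block, one digit saying whether it is kept and the $\lceil\log k\rceil$ digits of its new place $s$. Read a block and gate it by the first digit. For each digit of $s$ that equals one and has value $2^t$, multiply the block by the constant $2^{-N2^t}$, using a gate. Add the result to the new word. This takes $O(k(\beta+\log k))=O(k\beta)$ steps. Unused places contain zero. Cells $i\ge k$ have control word zero and so produce the word zero.

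We now transpose the array. The block $(i,j)$ must travel from cell $i$ to cell $j$. By a local rearrangement of a copy of the register, keep the blocks with $j\ge i$ and put block $(i,j)$ in place $k-1-(j-i)$. Start with a zero accumulator. In round $t=0,\ldots,k-1$, shift the accumulator one cell to the right, read the next block, and add $2^{-Nt}$ times that block. A block added in round $t$ is shifted $k-1-t$ more times. Thus block $(i,j)$ arrives in cell $j$, and blocks from different cells arrive in different places. Another local rearrangement puts it in place $i$. Treat the blocks with $j<i$ by shifts to the left. The two resulting words use disjoint places, and their sum encodes the transpose. The cost is $O(k\beta)$ steps.

By Lemma \ref{route}, every permutation is a composition of three local rearrangements and two transpositions. All operations reuse a bounded number of channels.
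\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
(i) Let $A_l\in\RR^{d_l\times d_{l-1}}$ have $E_l$ nonzero entries, and put
$$k_l=\big\lceil\sqrt{d_{l-1}+d_l+E_l}\,\big\rceil+2 .$$
Since $d_0=D^2$, we have $k_1\ge D+2$. We can therefore choose $R_1$ and $R_2$ between $\max_lk_l$ and $2\max_lk_l$. Subtracting one from the first channel gives a register that contains $x$ inside $S_{k_1}$.

Apply Lemma \ref{program} with size $k_l$ to layer $l$, followed by $\s$ if $l<L$. Write the result inside the smaller of $S_{k_l}$ and $S_{k_{l+1}}$, each of which has more than $d_l$ positions. Write the final result at the origin, and add a constant to make it nonnegative. By Lemma \ref{cost}(i), this gives a network with $O(1)$ channels and depth
$$T=O\Big(\sum_{l=1}^Lk_l\,(b+\log^2k_l)\Big)=O\big(\sqrt{WL}\,(b+\log^2W)\big).$$
Here we used $\sum_lk_l^2=O(W)$ and the Cauchy--Schwarz inequality. Lemma \ref{channels} completes the proof.

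(ii) Take $b=\lceil L\log(3WB)+\log(1/\e)\rceil=O(\Lambda)$. Round the parameters toward zero to $b$-bit numbers, and call the new network $\tilde\Phi$. In both networks, the values in layer $l$ are bounded by $(2WB)^l$. Suppose that $x,\tilde x\in[-1,1]^d$ and $\|x-\tilde x\|_\infty\le2^{-b}$. The largest difference $\Delta_l$ in layer $l$ satisfies
$$\Delta_l\le WB\,\Delta_{l-1}+2^{-b}\big(W(2WB)^{l-1}+1\big).$$
By induction, $\Delta_l\le2^{-b}(3WB)^l$. Hence
\begin{equation}\label{round}
|\Phi(x)-\tilde\Phi(\tilde x)|\le\e .
\end{equation}
Take $\tilde x=x$, apply (i) to $\tilde\Phi$, and note that $\sqrt L\,(b+\log^2W)=O(\Lambda^2)$.

(iii) Use the same $b$ and $\tilde\Phi$. Put $k=\max\{d,\lceil\sqrt W\rceil\}+2$ and choose $R_1\in[k,2k]$. Cell $i\in\{1,\ldots,d\}$ first applies (\ref{digit}) $b+2$ times to $(x_i+1)/4$. Formula (\ref{digit}) returns the true first digit of any $y\in[0,1)$ outside $(1/2-1/\lambda,1/2)$. Thus, for each fixed $x$ and all sufficiently large $\lambda$, every digit is correct, and the cells obtain $\tilde x_i=2^{-b}\lfloor2^bx_i\rfloor$. By dominated convergence, we can fix $\lambda$ so that this holds outside a set of $\mu$-measure at most $\delta$. The depth does not depend on $\lambda$.

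For $x$ outside this set, form the words (\ref{word}) of the register that has $\tilde x_i$ at $(i,0)$ and zero elsewhere. Run the programs of Lemma \ref{program} for all layers with size $k$, inserting $\s$ between them. There are $O(L(b+\log W))$ instructions. In layer $l$, every entry is a multiple of $2^{-b(l+1)}$. Within one layer, the bound on the entries grows by a factor of at most $2^bk^{O(1)}$. So all entries are $\beta$-bit numbers with $\beta=O(L(b+\log W))$.

Finally, cell $0$ reads the block that contains $\tilde\Phi(\tilde x)$. By Lemma \ref{cost}(ii), the total depth is
$$O\big(kL^2(b+\log W)^2\big)=O\big((d+\sqrt W)\Lambda^4\big).$$
Lemma \ref{channels} and (\ref{round}) give the result.
\end{proof}

\subsection*{Proof of Lemma \ref{pdim}}

\begin{proof}
Suppose that $N\ge K$ inputs with thresholds are shattered. Partition the parameter space layer by layer, according to which neurons are active on these inputs. On each part obtained from the first $j-1$ layers, the preactivations of layer $j$ are polynomials of degree at most $j$ in the parameters. The same holds, with $j=J+1$, for the outputs minus the thresholds. Lemma \ref{warren} gives
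$$2^N\le\Big(2\big(2eNU(J+1)/K\big)^K\Big)^{J+1}.$$
With $t=N/(K(J+1))$, this implies $t\le1+\log(2etU(J+1)^2)$, so $t=O(\log(2UJ))$. For $\HH_J$ we have $K=O(J)$, and at most $(2J+1)^\nu$ neurons of each layer affect the output.
\end{proof}

\subsection*{Proof of Theorem \ref{double}}

\begin{proof}
(i) Given $f\in\CC$ and $\e$, take $\Phi$ as in (\ref{exponent}). Then $\Lambda\le C\log^C(1/\e)$. Theorem \ref{main}, with $\delta=(\e/2M)^p$ when $\nu=1$, gives a network $F$ of depth at most $C\e^{-1/(2\gamma)}\log^C(1/\e)$ such that
$$\|\pi_MF-f\|_{L^p(\mu)}\le\|\pi_MF-\pi_M\Phi\|_{L^p(\mu)}+\|\Phi-f\|_{L^p(\mu)}\le3\e .$$
Clipping costs two layers. For large $J$, take $\e=J^{-2\gamma}(\log J)^{C'}$, with $C'$ so large that the depth is at most $J$. Bounded values of $J$ are covered by increasing $C$. For the uniform norm, use Theorem \ref{main}(ii) directly.

(ii) Suppose that the approximation error is less than a small number $\e$. Clipping the approximants of a $3\e$-separated family gives at least $\exp(c(3\e)^{-1/\gamma})$ elements of $\pi_M\HH_J$ that are $\e$-separated in $L^p(\mu)$. They are $\e^p/(2M)^{p-1}$-separated in $L^1(\mu)$. By Lemmas \ref{pdim} and \ref{packing},
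$$\e^{-1/\gamma}\le CJ^2\log J\,\log(1/\e).$$
This fails for $\e=c'(J\log J)^{-2\gamma}$ if $c'$ is small enough.
\end{proof}

\subsection*{Proof of Theorem \ref{ridge}}

\begin{proof}
For the upper bound, compute $\s(\xi_j\cdot x+1)=\xi_j\cdot x+1$ in a first layer. Interpolate each $g_j$ linearly on a grid of spacing at most $(\e/2m)^{1/\alpha}$, using a second hidden layer. This gives a network with error at most $\e/2$, depth $L=3$, size $O(d+\e^{-1/\alpha})$ and parameters of order at most $\e^{-1/\alpha}$. Apply Theorem \ref{main}(ii) with accuracy $\e/2$.

For the lower bounds, let $\xi=d^{-1/2}(1,\ldots,1)$ and $f(x)=|\xi\cdot x|/2$, so that $f\in\Theta$. Suppose that $F$ does not depend on some set of at least $d/2$ pixels. Then $F$ takes the same value at $0$ and at the normalized indicator of that set. The values of $f$ at these two points differ by at least $1/(2\sqrt2)>2\e$. Hence every $\e$-approximant of $f$ depends on more than $d/2$ pixels. This proves the first claim of (ii), and gives $(2J+1)^2>d/2$ in (i).

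Next take points of $[-1,1]$ with spacing $(4\e)^{1/\alpha}$. For every choice of values $\pm2\e$ at these points, the linear interpolant $g$, extended by constants, satisfies $g(x_1)\in\Theta$. The approximants of these functions shatter the points. Lemma \ref{pdim} gives $J^2\log(2J)\ge c\e^{-1/\alpha}$, which completes (i).

Finally, let $\nu=1$. Let $v$ and $v'$ be the indicators of the first and the last $\lceil d/3\rceil$ pixels, each scaled to norm $1/\sqrt2$. If $2J+1<d/3$, no neuron depends on pixels of both groups. Every affine function $F$ of the last layer then satisfies
$$F(v+v')-F(v-v')-F(-v+v')+F(-v-v')=0.$$
For $f$, the same expression equals $2\,\xi\cdot v\ge2/\sqrt6>4\e$. So $F$ is not within $\e$ of $f$.
\end{proof}

\section*{Auxiliary Lemmas}

\begin{lemma}[see \citealp{annexstein}]\label{route}
Every permutation of $S_k$ is a composition of three permutations that preserve, in turn, the first, the second and the first coordinate.
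\end{lemma}

\begin{proof}
For each entry moving from $(i,j)$ to $(i',j')$, draw an edge from $i$ to $i'$. The resulting bipartite multigraph is $k$-regular. By K\"onig's theorem, it has a proper edge coloring with colors $0,\ldots,k-1$. Route an entry of color $c$ along $(i,j)\to(i,c)\to(i',c)\to(i',j')$.
\end{proof}

\begin{lemma}[\citealp{bhlm}, Lemma 17]\label{warren}
A family of $N\ge K$ polynomials of degree at most $\ell\ge1$ in $K$ real variables has at most $2(2eN\ell/K)^K$ sign vectors.
\end{lemma}

\begin{lemma}[\citealp{haussler}, Theorem 6]\label{packing}
Let a class with values in $[-M,M]$ have pseudo-dimension at most $V$, where $V\ge1$. For every probability measure $\mu$ and $0<\e\le M$, its $\e$-separated subsets in $L^1(\mu)$ have at most $(CM/\e)^{2V}$ elements, where $C$ is absolute.
\end{lemma}

\begin{lemma}[\citealp{gkkw}, Theorem 11.5]\label{ls}
Let $|y|\le M$, and let $\hat f$ be a least squares estimator over a class $\mathcal F$ of pseudo-dimension at most $V$, where $V\ge1$. Then, with $C_M$ depending only on $M$,
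$$\EE\|\pi_M\hat f-f_\rho\|^2_{L^2(\rho_\XX)}\le C_M\frac{V\log n}{n}+2\inf_{F\in\mathcal F}\|F-f_\rho\|^2_{L^2(\rho_\XX)}.$$
\end{lemma}

\begin{lemma}[Vapnik and Chervonenkis; see \citealp{bbl}, Theorem 5.1]\label{vc}
Let a family of sets have VC dimension at most $V$, where $V\ge1$. Let $\PP_n$ be the empirical measure of $n\ge2$ independent observations from $\PP$, and put $\tau=V\log(n)/n$. With probability at least $1-1/n$, every set $A$ of the family satisfies
$$|\PP_n(A)-\PP(A)|\le C\big(\sqrt{\tau\,\PP(A)}+\tau\big),$$
where $C$ is absolute.
\end{lemma}

\end{document}
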